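\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assump}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}(\sqrt d)}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\lb}{\bar\lambda}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of the Asymptotics of Bayesian Uncertainty\\ in Random Features Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the formula of Baek, Berchuck and Mukherjee for the limiting posterior predictive variance in random features regression, under their original assumptions. Deleting one observation yields three scalar identities. Exchanging the inputs with the features yields their mirror images, and the resulting system is solved by substitution. One application of the Poincar\'e inequality makes the calculation rigorous. No limit theorem from random matrix theory is used. A brief addition gives the expected risk of the ridge predictor, so the phase transition in the comparison between variance and risk is also proved from first principles.
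\end{abstract}

\section{Introduction}\label{sec:intro}

The random features (RF) model of \citet{rahimi} is one of the few nonlinear models in which the effect of overparameterization can be computed exactly. \citet{mm} found the limiting risk of its ridge predictor when the sample size, the number of features and the input dimension grow in proportion. Their formula displays double descent: without regularization, the risk blows up where the model first interpolates the data.

A Bayesian who fits the same model reports a posterior predictive variance (PPV), and one would like to know whether this number tracks the risk. In high dimensions, Bayesian and frequentist measures of uncertainty can disagree \citep{freedman}. For the RF model, \citet{bbm} answered the question by computing the limit of the expected PPV. Their formula is simple, but its proof is not. It takes the training error from \citet{mm}, and obtains the remaining factor by rerunning that paper's analysis of the log-determinant of a five-parameter block matrix.

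In this work, we give:
\begin{enumerate}
\item A complete proof of the limit of the PPV (Proposition~\ref{p1}), which is the main theorem of \citet{bbm}. It uses the Sherman--Morrison formula and four textbook facts about the sphere. It covers non-centered, non-Lipschitz activations and nonlinear targets.
\item A derivation of the limiting expected risk from the same identities (Proposition~\ref{p3}). The main theorem does not depend on it.
\item A proof of the comparison between PPV and risk (Proposition~\ref{p4}) by one sign computation.
\end{enumerate}

Section~\ref{sec:back} sets up the model and reviews earlier methods. Section~\ref{sec:res} states the results, numbered as in \citet{bbm}. Section~\ref{sec:disc} discusses the scope of the argument, and Appendix~\ref{sec:proofs} contains all proofs.

\section{Background on Random Features Model}\label{sec:back}

The inputs $x_1,\dots,x_n$ and the features $\theta_1,\dots,\theta_N$ are independent uniform points of the sphere $\Sph=\{x\in\R^d:\|x\|=\sqrt d\}$. They form the rows of $X\in\R^{n\times d}$ and $\Theta\in\R^{N\times d}$. We observe
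\[
y_i=f_d(x_i)+\epsilon_i,\qquad f_d(x)=\beta_{d,0}+\langle x,\beta_d\rangle+f_d^{NL}(x).
\]
The errors are i.i.d.\ from a fixed centered law with variance $\tau^2\ge0$ and a finite fourth moment. The objects $X,\Theta,\epsilon,f_d^{NL}$ are independent. We write $\E_x$ for the average over a fresh uniform point $x$, and $\|\cdot\|$ for the Euclidean or operator norm.

\subsection{Training with Ridge Regularization}

Fix an activation $\sigma$, applied entrywise, and $\lambda>0$. Put $t=Nn\lambda/d^2$. The ridge predictor is $\widehat f(x)=\langle\widehat a,\sigma(\Theta x/\sqrt d)\rangle$, where $\widehat a$ minimizes $\|y-\sigma(X\Theta^T/\sqrt d)a\|^2+td\|a\|^2$. It is convenient to absorb the penalty into the features:
\[
w(x)=\frac{\sigma(\Theta x/\sqrt d)}{\sqrt{td}},\quad
W=\frac{\sigma(X\Theta^T/\sqrt d)}{\sqrt{td}},\quad
A=(I_N+W^TW)^{-1},\quad B=(I_n+WW^T)^{-1}.
\]
The rows of $W$ are $w_i=w(x_i)$, and
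\begin{equation}\label{eq:AB}
WA=BW,\qquad B=I_n-WAW^T,\qquad \|A\|,\ \|B\|,\ \|WA\|\le1.
\end{equation}
Then $\widehat f(x)=w(x)^TAW^Ty$, and the vector of residuals is $By$. The risk is $R_{RF}=\E_x(f_d(x)-\widehat f(x))^2$.

\subsection{RF as Bayesian Model}

Take a Gaussian likelihood with variance $\phi^{-1}$ and the prior $a\sim\mathrm{Normal}(0,(\phi td)^{-1}I_N)$. The posterior predictive law at $x$ has mean $\widehat f(x)$ and variance $\phi^{-1}(1+w(x)^TAw(x))$. As in \citet{bbm}, choose $\phi$ by empirical Bayes and average over $x$. This gives the expected PPV
\begin{equation}\label{eq:S}
S^2_{RF}=\widehat\phi^{-1}(1+r),\qquad
\widehat\phi^{-1}=\frac{y^TBy}{n},\qquad r=\E_x[w(x)^TAw(x)].
\end{equation}
In their notation, $Z=\sqrt t\,W$ and $\widehat\Sigma(\lambda)=A/t$.

\subsection{Previous Works}

The proof in \citet{bbm} evaluates both factors in \eqref{eq:S} with the machinery of \citet[Sections 8--11 and Appendix E]{mm}. There one finds the Stieltjes transform of a block matrix by leave-one-out arguments, integrates it to a log-determinant, and differentiates the limit in auxiliary parameters. The symmetry between inputs and features, on which we rely, is already visible in that block matrix.

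The closest rigorous method to ours is that of \citet{llc}. They combine concentration of measure with rank-one updates to obtain a deterministic equivalent of the resolvent; see also \citet{fanwang}, \citet{schroder} and \citet{chouard}. This suggests a second route to Proposition~\ref{p1}: establish the equivalent given $X$, linearize the population kernel, and apply the Marchenko--Pastur law to $X$. Those results concern Lipschitz activations and weights with independent entries, so they would first have to be extended. We average over $X$ and $\Theta$ together and follow only five numbers. The deterministic equivalent, the stability analysis of its fixed point and the Marchenko--Pastur step all drop out.

Closing a few scalar equations by adding one observation and one feature is the cavity method of physics. It was applied to regression models, at a physics level of rigor, by \citet{rocks} and \citet{clark}. Our argument can be read as a rigorous cavity computation. Its other ingredients also have precedents. Bounding the variance of a resolvent by a Poincar\'e inequality is standard \citep{pastur}. Lemma~\ref{l3} is an elementary, weak form of the kernel approximations of \citet{elkaroui} and \citet{gmmm}. The proof of Proposition~\ref{p3} uses the idea of generalized cross-validation \citep{golub}, whose relevance to RF and kernel models is known \citep{adlam,saeed}, and a differentiation in $\lambda$ also noted by \citet{llc}.

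\section{Results}\label{sec:res}

\subsection{Asymptotic Characterization}

The hypotheses are those of \citet{bbm}, who take them from \citet{mm}.

\begin{assump}\label{a1}
As $d\to\infty$, $N/d\to\psi_1\in(0,\infty)$ and $n/d\to\psi_2\in(0,\infty)$.
\end{assump}

\begin{assump}\label{a2}
The activation has a weak derivative, and $|\sigma(u)|,|\sigma'(u)|\le C_0e^{C_1|u|}$. With $G$ standard normal, the numbers $\mu_0=\E\sigma(G)$, $\mu_1=\E[G\sigma(G)]$ and $\mu_*^2=\E[\sigma(G)^2]-\mu_0^2-\mu_1^2$ are positive.
\end{assump}

\begin{assump}\label{a3}
The deterministic coefficients satisfy $\beta_{d,0}^2\to F_0^2$ and $\|\beta_d\|^2\to F_1^2$. The term $f_d^{NL}$ is a measurable centered Gaussian process with covariance $\Sigma_d(\langle x,x'\rangle/d)$, where $\Sigma_d(1)\to F_*^2$. These three limits are finite. If $U$ is one coordinate of a uniform point of $\Sph$, then $\E[\Sigma_d(U/\sqrt d)]=\E[U\Sigma_d(U/\sqrt d)]=0$.
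\end{assump}

Write $\zeta=\mu_1/\mu_*$, $\lb=\lambda/\mu_*^2$ and $\rho=F_1^2/(F_*^2+\tau^2)$.

\begin{prop}[Main theorem]\label{p1}
Let $\nu_1,\nu_2$ be the analytic maps of the upper half plane $\C_+$ into itself that satisfy, for all $\xi$ with large imaginary part, $|\nu_k(\xi)|\le\psi_k/\operatorname{Im}\xi$ and
\begin{equation}\label{eq:nu}
\nu_1=\psi_1\Big(-\xi-\nu_2-\frac{\zeta^2\nu_2}{1-\zeta^2\nu_1\nu_2}\Big)^{-1},\qquad
\nu_2=\psi_2\Big(-\xi-\nu_1-\frac{\zeta^2\nu_1}{1-\zeta^2\nu_1\nu_2}\Big)^{-1}.
\end{equation}
Let $\chi$ be the value of $\nu_1\nu_2$ at $\xi=\ii\sqrt{\psi_1\psi_2\lambda}/\mu_*$. If Assumptions~\ref{a1}--\ref{a3} hold and $\lambda>0$, then
\[
S^2_{RF}\xrightarrow{P}\cS^2=\frac{F_1^2}{1-\chi\zeta^2}+F_*^2+\tau^2 .
\]
\end{prop}

The proof works with a real description of $\chi$. Put $\Phi(p)=p+\zeta^2p/(1+\zeta^2p)$, which is increasing for $p\ge0$, and consider
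\begin{equation}\label{eq:p}
\lb\,p=\Big(1-\frac{\Phi(p)}{\psi_1}\Big)\Big(1-\frac{\Phi(p)}{\psi_2}\Big),\qquad p\ge0,\quad\Phi(p)\le\min(\psi_1,\psi_2).
\end{equation}
On this interval the right side decreases strictly from $1$ to $0$. So for each $\lb\ge0$ there is exactly one solution $p$, and it is positive. We will see that $\chi=-p$.

The simplicity of $\cS^2$ has a short explanation. The reciprocal of $B_{11}$ is exactly $1+w_1^TA_-w_1$, where $A_-$ is computed without the first observation. Since $B_{11}$ concentrates, $1+r$ is close to $n/\tr B$, and $S^2_{RF}$ is close to $y^TBy/\tr B$. White noise contributes its variance to this ratio, and $f_d^{NL}$ acts as white noise. Only the linear part of the signal requires a computation.

\begin{prop}\label{p2}
The limit $\cS^2$ is non-decreasing in $\lambda$. It has a finite limit as $\lambda\to0^+$ for all $\psi_1,\psi_2$, including $\psi_1=\psi_2$.
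\end{prop}

We take this limit as the value of $\cS^2$ at $\lambda=0$.

\subsection{Comparison with Generalization Error}

With $p$ as in \eqref{eq:p}, put
\begin{equation}\label{eq:cm}
c=\frac{\zeta^2p}{1+\zeta^2p},\qquad m_k=1-\frac{p+c}{\psi_k},\qquad\text{so that}\qquad \cS^2=F_1^2(1-c)+F_*^2+\tau^2 .
\end{equation}
The comparison concerns two regimes, which we treat together by setting
\[
(\psi,V)=(\psi_2,\ F_*^2+\tau^2)\ \text{ when }\psi_1\to\infty,\qquad
(\psi,V)=(\psi_1,\ F_1^2/\zeta^2)\ \text{ when }\psi_2\to\infty .
\]
The limiting risk is due to \citet{mm}. We reprove it so that the comparison is self-contained as well.

\begin{prop}\label{p3}
If Assumptions~\ref{a1}--\ref{a3} hold and $\lambda>0$, then $\E R_{RF}\to\cR$, where
\begin{equation}\label{eq:R}
\cR+\tau^2=\frac{(1-c^2/\psi_1)\,\cS^2-m_1F_1^2\,c(1-c)}{(1-c^2/\psi_1)\,m_2+m_1(p+c-c^2)/\psi_2}.
\end{equation}
In either regime, $c$ tends to the unique solution of
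\begin{equation}\label{eq:c}
(1+\lb\psi)\,c=\zeta^2(1-c)(\psi-c),\qquad 0<c<\min(1,\psi),
\end{equation}
and $\cR$ tends to
\begin{equation}\label{eq:Rinf}
\cR_\infty(\lb)=F_*^2+\frac{F_1^2\psi(1-c)^2+Vc^2}{\psi-c^2}.
\end{equation}
\end{prop}

We call \eqref{eq:Rinf} $\cR_{wide}$ in the first regime and $\cR_{lsamp}$ in the second, and use it also at $\lb=0$. The substitution $\omega=-c/(1-c)$ turns it into $F_*^2+(F_1^2\psi+V\omega^2)/(\psi(1-\omega)^2-\omega^2)$, the form quoted by \citet{bbm}. Here $\omega=\omega(\zeta,\psi,\lb)$ is the negative root of
\begin{equation}\label{eq:omega}
(1+\lb\psi)(\omega^2-\omega)=\zeta^2\big(\psi+(1-\psi)\omega\big).
\end{equation}
(The closed form for $\omega$ printed in their arXiv version has lost some terms; its radicand can be negative.) By \eqref{eq:omega}, their threshold $\rho_*$ equals $\zeta^2$, and their expression for $\lambda^{opt}$ equals the one below.

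\begin{prop}\label{p4}
Let $F_1>0$, and regard $\cS^2$ as a function of $(\psi_1,\psi_2,\lb)$.
\begin{enumerate}
\item If $\rho<\zeta^2$, then $\cR_{wide}$ is minimized over $\lb\ge0$ at $\lambda^{opt}=(\zeta^2/\rho-1)/\psi_2>0$, and there $\cR_{wide}=\lim_{\psi_1\to\infty}\cS^2-\tau^2$. If $\rho>\zeta^2$, then it is minimized at $\lb=0$, and there $\cR_{wide}<\lim_{\psi_1\to\infty}\cS^2-\tau^2$.
\item $\cR_{lsamp}$ is minimized at $\lb=0$, and there $\cR_{lsamp}=\lim_{\psi_2\to\infty}\cS^2-\tau^2$.
\end{enumerate}
\end{prop}

The condition $F_1>0$ is needed for $\lambda^{opt}$ to be defined.

\section{Discussion}\label{sec:disc}

\noindent{\bf Role of the Assumptions.} The bound on $\sigma'$ enters only through Lemma~\ref{l1}. The condition $\mu_0\ne0$ enters only through Lemma~\ref{l2}: it lets the model fit an intercept at negligible cost, which is why $F_0$ is absent from the limit. Lemma~\ref{l3} handles the nonlinear parts of both the activation and the target.

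\medskip
\noindent{\bf Reading the Phase Transition.} The proof of Proposition~\ref{p4} shows that, in both regimes and at every $\lb$, the gap $\lim\cS^2-\tau^2-\cR_\infty$ has the sign of $\cR_\infty'(\lb)$. Thus the PPV overstates the prediction error exactly where the risk is increasing in the penalty. When $\rho>\zeta^2$, the wide model is in this situation even at $\lb=0$.

\medskip
\noindent{\bf Limitations.} As in the original theorem, $\lambda$ is held fixed while $d\to\infty$. For the risk we treat only the expectation, which is all the comparison needs; \citet{mm} also prove concentration. We do not address the Gaussian fluctuations conjectured by \citet{bbm}.

\begin{thebibliography}{99}\small

\bibitem[Adlam and Pennington(2020)]{adlam}
B.~Adlam and J.~Pennington. The neural tangent kernel in high dimensions: Triple descent and a multi-scale theory of generalization. In \emph{ICML}, 2020.

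\bibitem[Atkinson and Han(2012)]{atkinson}
K.~Atkinson and W.~Han. \emph{Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.

\bibitem[Baek et~al.(2023)]{bbm}
Y.~Baek, S.~I. Berchuck, and S.~Mukherjee. Asymptotics of Bayesian uncertainty estimation in random features regression. In \emph{NeurIPS}, 2023. arXiv:2306.03783.

\bibitem[Bakry et~al.(2014)]{bgl}
D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem[Chouard(2023)]{chouard}
C.~Chouard. Deterministic equivalent of the conjugate kernel matrix associated to artificial neural networks. arXiv:2306.05850, 2023.

\bibitem[Clark and Sompolinsky(2024)]{clark}
D.~G. Clark and H.~Sompolinsky. Simplified derivations for high-dimensional convex learning problems. arXiv:2412.01110, 2024.

\bibitem[El~Karoui(2010)]{elkaroui}
N.~El~Karoui. The spectrum of kernel random matrices. \emph{Ann. Statist.}, 38(1):1--50, 2010.

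\bibitem[Fan and Wang(2020)]{fanwang}
Z.~Fan and Z.~Wang. Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. In \emph{NeurIPS}, 2020.

\bibitem[Freedman(1999)]{freedman}
D.~Freedman. On the Bernstein--von Mises theorem with infinite-dimensional parameters. \emph{Ann. Statist.}, 27(4):1119--1141, 1999.

\bibitem[Ghorbani et~al.(2021)]{gmmm}
B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Ann. Statist.}, 49(2):1029--1054, 2021.

\bibitem[Golub et~al.(1979)]{golub}
G.~H. Golub, M.~Heath, and G.~Wahba. Generalized cross-validation as a method for choosing a good ridge parameter. \emph{Technometrics}, 21(2):215--223, 1979.

\bibitem[Louart et~al.(2018)]{llc}
C.~Louart, Z.~Liao, and R.~Couillet. A random matrix approach to neural networks. \emph{Ann. Appl. Probab.}, 28(2):1190--1248, 2018.

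\bibitem[Mei and Montanari(2022)]{mm}
S.~Mei and A.~Montanari. The generalization error of random features regression: Precise asymptotics and the double descent curve. \emph{Comm. Pure Appl. Math.}, 75(4):667--766, 2022. arXiv:1908.05355.

\bibitem[Misiakiewicz and Saeed(2024)]{saeed}
T.~Misiakiewicz and B.~Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.

\bibitem[Pastur and Shcherbina(2011)]{pastur}
L.~Pastur and M.~Shcherbina. \emph{Eigenvalue Distribution of Large Random Matrices}. AMS, 2011.

\bibitem[Rahimi and Recht(2007)]{rahimi}
A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. In \emph{NeurIPS}, 2007.

\bibitem[Rocks and Mehta(2020)]{rocks}
J.~W. Rocks and P.~Mehta. Memorizing without overfitting: Bias, variance, and interpolation in over-parameterized models. arXiv:2010.13933, 2020.

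\bibitem[Schr\"oder et~al.(2023)]{schroder}
D.~Schr\"oder, H.~Cui, D.~Dmitriev, and B.~Loureiro. Deterministic equivalent and error universality of deep random features learning. In \emph{ICML}, 2023.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection*{Preliminaries}

Call a random variable depending on $d$ \emph{tame} if each of its absolute moments stays bounded as $d\to\infty$. Sums and products of tame variables are tame. We take the locally Lipschitz version of $\sigma$. The only property of $t$ that we use is $t\to\psi_1\psi_2\lambda$, so $n$ may be changed by one with $t$ held fixed. We need four standard facts.

\begin{enumerate}
\item[(F1)] A coordinate $U$ of a uniform point of $\Sph$ is symmetric with variance $1$. Its even moments are at most those of $G$, and it tends to $G$ in law. Hence $\sigma(U)$, $\sigma'(U)$ and, by Jensen's inequality, $\|w_1\|$ are tame. The numbers $\mu_{0,d},\mu_{1,d},\mu_{*,d}$, defined with $U$ in place of $G$, tend to $\mu_0,\mu_1,\mu_*$.

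\item[(F2)] $\|X\|/\sqrt d$ and $\|\Theta\|/\sqrt d$ are tame. Indeed, (F1) gives $\E e^{s\,a^TXb}\le e^{s^2/2}$ for unit vectors $a,b$, and a union bound over $\frac14$-nets gives $\mathbb P(\|X\|>2s)\le9^{n+d}e^{-s^2/2}$ \citep[Section 4.4]{vershynin}.

\item[(F3)] (Poincar\'e inequality.) A Lipschitz function $H$ of any number of independent uniform points of $\Sph$ satisfies $\Var H\le2\,\E\|\nabla H\|^2$. This is the spectral gap $(d-1)/d$ of the sphere, tensorized \citep[Chapter 4]{bgl}. We may use the Euclidean gradient, since it dominates the tangential one.

\item[(F4)] Under the uniform probability measure, $L^2(\Sph)$ is the orthogonal sum of the spaces of spherical harmonics of degree $\ell\ge0$. Degrees $0$ and $1$ are the constants and the linear functions. For $\ell\ge2$ the dimensions satisfy $D_\ell\ge D_2=(d+2)(d-1)/2$. A bounded kernel $k(\langle x,x'\rangle/d)$ acts on each space as a scalar $\kappa_\ell$ \citep[Chapter 2]{atkinson}.
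\end{enumerate}

The first lemma supplies the concentration. The other two dispose of constant and nonlinear components.

\begin{lemma}\label{l1}
Let $H=B_{11}$ or $H=\beta_d^TX^TBX\beta_d/n$. Then $(\E\|\nabla H\|^4)^{1/4}=O(d^{-2/5})$, where the gradient is taken in $(X,\Theta)$. In particular, $\Var H\to0$ by (F3).
\end{lemma}

\begin{proof}
Write $H=v^TBv$. In the first case $v$ is the first basis vector and we set $\beta=0$. In the second, $v=X\beta/\sqrt n$ with $\beta=\beta_d$. The vectors $z=Bv$ and $\alpha=W^TBv$ have norm at most $\|v\|$ by \eqref{eq:AB}, and $\mathrm dH=2z^T(\mathrm dv-\mathrm dW\,\alpha)$. With $\sigma'_{ij}=\sigma'(\langle x_i,\theta_j\rangle/\sqrt d)$, almost surely
\[
\nabla_{x_i}H=2z_i\Big(\frac{\beta}{\sqrt n}-\frac1{d\sqrt t}\sum_j\sigma'_{ij}\alpha_j\theta_j\Big),\qquad
\nabla_{\theta_j}H=-\frac{2\alpha_j}{d\sqrt t}\sum_i\sigma'_{ij}z_ix_i .
\]
Let $M=\max_{i,j}|\sigma'_{ij}|$. The two sums have norm at most $M\|v\|\|\Theta\|$ and $M\|v\|\|X\|$. Therefore
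\[
\|\nabla H\|\le\frac{2\|v\|\|\beta\|}{\sqrt n}+2M\|v\|^2\,\frac{\|\Theta\|+\|X\|}{d\sqrt t},
\]
which by (F2) is at most $(1+M)/\sqrt d$ times a tame variable. Finally $\E M^{20}\le nN\,\E|\sigma'(U)|^{20}=O(d^2)$, and H\"older's inequality gives the bound $O(d^{1/10-1/2})$.
\end{proof}

\begin{lemma}\label{l2}
$\E[\one^TB\one]=O(1)$ and $\E[\one^TA\one]=O(1)$, where $\one$ denotes a vector of ones.
\end{lemma}

\begin{proof}
We have $\one^TB\one=\min_\alpha\{\|\one-W\alpha\|^2+\|\alpha\|^2\}$. Choose $\alpha=\sqrt{td}\,\one/(N\mu_{0,d})$. Given $x_i$, the entry $(W\alpha)_i$ is an average of $N$ independent copies of $\sigma(U)/\mu_{0,d}$, which has mean $1$. So $\E[\one^TB\one]\le(n\Var\sigma(U)+td)/(N\mu_{0,d}^2)=O(1)$. For $A$, exchange $X$ and $\Theta$.
\end{proof}

\begin{lemma}\label{l3}
Let $g$ be a measurable random function on $\Sph$ with $\E[g(x)g(x')]=k(\langle x,x'\rangle/d)$, and suppose $\kappa_0=\kappa_1=0$. The matrix $K$ of this kernel at $m$ independent uniform points satisfies $\E\|K-k(1)I\|_F^2\le m^2k(1)^2/D_2$. This is $O(1)$ if $m=O(d)$ and $k(1)=O(1)$.
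\end{lemma}

\begin{proof}
For a normalized harmonic $Y$ of degree $\ell$, we have $\kappa_\ell=\E\langle g,Y\rangle_{L^2}^2\ge0$. Parseval's identity gives $\sum_\ell D_\ell\kappa_\ell=k(1)$, so every $\kappa_\ell$ is at most $k(1)/D_2$. The diagonal entries of $K$ equal $k(1)$. The second moment of any other entry is the squared Hilbert--Schmidt norm of the kernel, namely $\sum_\ell D_\ell\kappa_\ell^2\le k(1)^2/D_2$.
\end{proof}

\subsection*{Proof of Proposition \ref{p1}}

We follow five deterministic numbers, all bounded by \eqref{eq:AB} and (F2):
\begin{gather*}
m_{1,d}=\frac{\E\tr A}{N},\qquad m_{2,d}=\frac{\E\tr B}{n},\qquad
h_{1,d}=\frac{\E\tr(\Theta^TA\Theta)}{Nd},\qquad h_{2,d}=\frac{\E\tr(X^TBX)}{nd},\\
c_d=\frac{\mu_{1,d}}{d^2\sqrt t}\,\E\tr(X^TWA\Theta).
\end{gather*}
Exchanging $(X,n)$ with $(\Theta,N)$ transposes $W$. It swaps $m_{1,d}$ with $m_{2,d}$ and $h_{1,d}$ with $h_{2,d}$. Because $WA=BW$, it \emph{leaves $c_d$ unchanged}. This is what will close the system.

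\paragraph{Step 1: Delete one observation.}
Let $W_-$ be $W$ with its first row set to zero. Put $A_-=(I+W_-^TW_-)^{-1}$ and $q=w_1^TA_-w_1$. Neither $A_-$ nor $X^TW_-$ depends on $x_1$. The Sherman--Morrison formula reads $A=A_--A_-w_1w_1^TA_-/(1+q)$. With \eqref{eq:AB} it gives
\begin{equation}\label{eq:SM}
B_{11}=\frac1{1+q},\qquad Aw_1=B_{11}A_-w_1,\qquad B_{i1}=-B_{11}\,w_i^TA_-w_1\quad(i\ne1).
\end{equation}
The observations are exchangeable, so $m_{2,d}=\E B_{11}$, $h_{2,d}=\E\sum_iB_{i1}\langle x_1,x_i\rangle/d$ and $\E\tr(X^TWA\Theta)=n\,\E[x_1^T\Theta^TAw_1]$. Substituting \eqref{eq:SM} gives three exact identities:
\begin{equation}\label{eq:exact}
\begin{aligned}
1&=\E\big[B_{11}\,(1+w_1^TA_-w_1)\big],\\
h_{2,d}&=\E\big[B_{11}\,(1-x_1^TX^TW_-A_-w_1/d)\big],\\
c_d&=\frac{\mu_{1,d}\,n}{d\sqrt t}\;\E\big[B_{11}\,(x_1^T\Theta^TA_-w_1/d)\big].
\end{aligned}
\end{equation}
The three factors in parentheses are tame, since $\|x_1\|=\sqrt d$ and $\|A_-\|,\|W_-A_-\|\le1$. By Lemma~\ref{l1} and Cauchy--Schwarz, we may replace $B_{11}$ by its mean $m_{2,d}$ in each line, with error $o(1)$.

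\paragraph{Step 2: Average over it.}
Write $\sigma(u)=\mu_{0,d}+\mu_{1,d}u+\sigma_*(u)$. Then $\E\sigma_*(U)=\E[U\sigma_*(U)]=0$. By rotation invariance, $\sigma_*(\langle x,\theta\rangle/\sqrt d)$ is therefore orthogonal to constants and linear functions in each of its two variables. Hence
\begin{equation}\label{eq:mom}
\E_x[w(x)x^T]=\frac{\mu_{1,d}}{d\sqrt t}\,\Theta,\qquad
\E_x[w(x)w(x)^T]=\frac1{td}\Big(\mu_{0,d}^2\one\one^T+\mu_{1,d}^2\frac{\Theta\Theta^T}{d}+K\Big).
\end{equation}
Here $K$ is the matrix of Lemma~\ref{l3} at $\theta_1,\dots,\theta_N$ for $g(\theta)=\sigma_*(\langle x,\theta\rangle/\sqrt d)$, and $k(1)=\mu_{*,d}^2$.

The differences $A-A_-$ and $WA-W_-A_-$ have rank at most $2$ and norm at most $2$. So using $A_-,W_-$ in place of $A,W$ changes $m_{1,d}$, $h_{1,d}$ and $c_d$ by $O(1/d)$.

Let $r_-=\E_x[w(x)^TA_-w(x)]$, which is the average of $q$ over $x_1$. To compute $\E r$ and $\E r_-$, take the trace of the second matrix in \eqref{eq:mom} against $A$ or $A_-$. The term $\one\one^T$ contributes $O(1/d)$ by Lemma~\ref{l2}, applied with $n$ or $n-1$ observations. Replacing $K$ by $\mu_{*,d}^2I$ costs $O(d^{-1/2})$ by Lemma~\ref{l3}, since $\|A\|_F,\|A_-\|_F\le\sqrt N$. Thus
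\begin{equation}\label{eq:r}
\text{both $\E r$ and $\E r_-$ equal}\quad\frac{\mu_1^2h_{1,d}+\mu_*^2m_{1,d}}{\psi_2\lambda}+o(1).
\end{equation}
In the same way, the first formula in \eqref{eq:mom} gives
\[
\E[x_1^TX^TW_-A_-w_1/d]=c_d+o(1),\qquad
\E[x_1^T\Theta^TA_-w_1/d]=\frac{\mu_{1,d}N}{d\sqrt t}\,h_{1,d}+o(1).
\]

\paragraph{Step 3: Solve.}
Let $(m_1,m_2,h_1,h_2,c)$ be any subsequential limit of the five numbers. By Steps 1 and 2, the identities \eqref{eq:exact} become
\begin{equation}\label{eq:sys}
1=m_2\Big(1+\frac{\mu_1^2h_1+\mu_*^2m_1}{\psi_2\lambda}\Big),\qquad
h_2=m_2(1-c),\qquad c=\frac{\mu_1^2}{\lambda}\,m_2h_1 .
\end{equation}
By symmetry they also hold with $(m_1,h_1,\psi_1)$ and $(m_2,h_2,\psi_2)$ exchanged. In particular, $h_1=m_1(1-c)$.

Put $p=m_1m_2/\lb\ge0$. The third equation now reads $c=\zeta^2p(1-c)$, so $c=\zeta^2p/(1+\zeta^2p)$. The first reads $m_2=1-(c+p)/\psi_2=1-\Phi(p)/\psi_2$, and by symmetry $m_1=1-\Phi(p)/\psi_1$. Since $m_1,m_2\ge0$, the number $p$ is the unique solution of \eqref{eq:p}. So the five numbers converge, and $c,m_1,m_2$ are as in \eqref{eq:cm}. Moreover $m_2>0$, because $p>0$.

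\paragraph{Step 4: Evaluate the two factors of $S^2_{RF}$.}
By \eqref{eq:SM} and Lemma~\ref{l1}, $1-m_2(1+q)=(B_{11}-m_2)(1+q)\to0$ in $L^1$. Averaging over $x_1$ gives $m_2(1+r_-)\to1$ in $L^1$. Also $r\le r_-$ because $A\preceq A_-$, so \eqref{eq:r} gives $\E|r_--r|\to0$. Hence
\begin{equation}\label{eq:f1}
1+r\xrightarrow{P}1/m_2 .
\end{equation}

We turn to $y^TBy/n$. Let $K_f=(\Sigma_d(\langle x_i,x_j\rangle/d))_{i,j\le n}$. Assumption~\ref{a3} says that $\kappa_0=\kappa_1=0$ for $\Sigma_d$, so Lemma~\ref{l3} applies to $K_f$. Without changing the law of $(X,\Theta,y)$, we may write $y=\beta_{d,0}\one+X\beta_d+K_f^{1/2}\gamma+\epsilon$ with $\gamma$ an independent standard normal vector. Compare this with
\[
\tilde y=X\beta_d+\eta,\qquad \eta=\Sigma_d(1)^{1/2}\gamma+\epsilon .
\]
Applying $(\sqrt a-\sqrt b)^2\le|a-b|$ to eigenvalues gives $\|K_f^{1/2}-\Sigma_d(1)^{1/2}I\|_F^2\le\sqrt n\,\|K_f-\Sigma_d(1)I\|_F$. Lemmas~\ref{l2} and~\ref{l3} then give $\E[(y-\tilde y)^TB(y-\tilde y)]/n=O(d^{-1/2})$. By the triangle inequality for the norm $(v^TBv/n)^{1/2}$, it suffices to find the limit of
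\[
\frac{\tilde y^TB\tilde y}{n}=\frac{\beta_d^TX^TBX\beta_d}{n}+\frac{2\eta^TBX\beta_d}{n}+\frac{\eta^TB\eta}{n}.
\]
The entries of $\eta$ are i.i.d., centered and independent of $(X,\Theta)$, with bounded fourth moment.
\begin{itemize}
\item Rotating all $x_i$ and $\theta_j$ together preserves their law and fixes $B$. So $\E[X^TBX]=nh_{2,d}I_d$, and the first term tends to $F_1^2h_2$ by Lemma~\ref{l1}.
\item The second term has second moment at most $4\,\E[\eta_1^2]\,\|\beta_d\|^2/n\to0$.
\item Given $(X,\Theta)$, the third term has mean $(\Sigma_d(1)+\tau^2)\tr B/n$ and variance at most $2\,\E[\eta_1^4]\,\|B\|_F^2/n^2=O(1/n)$. Since $\Var(\tr B/n)\le\Var B_{11}\to0$, it tends to $(F_*^2+\tau^2)m_2$.
\end{itemize}
Using $h_2=m_2(1-c)$, we conclude that
\begin{equation}\label{eq:f2}
\widehat\phi^{-1}\xrightarrow{P}m_2\Big(\frac{F_1^2}{1+\zeta^2p}+F_*^2+\tau^2\Big).
\end{equation}
The factor $m_2$ cancels in the product of \eqref{eq:f1} and \eqref{eq:f2}.

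\paragraph{Step 5: Check that $\chi=-p$.}
Equations \eqref{eq:nu} say that $-\xi\nu_k=\psi_k-\Phi(-\nu_1\nu_2)$ for $k=1,2$. A product of two points of $\C_+$ is never a positive real, so both sides are analytic on $\C_+$ and agree on all of it. At $\xi=\ii s$ with $s=(\psi_1\psi_2\lb)^{1/2}$, write $\nu_k=\ii u_k$. Then $\operatorname{Re}u_k>0$ and
\[
su_k=\psi_k-\Phi(u_1u_2),\qquad k=1,2 .
\]
So $u_1$ and $u_2$ have the same imaginary part $\delta$, and
\[
s\delta=-\delta\,\operatorname{Re}(u_1+u_2)\big(1+\zeta^2|1+\zeta^2u_1u_2|^{-2}\big).
\]
This forces $\delta=0$, so $u_1,u_2>0$. Multiplying the two equations shows that $-\chi=u_1u_2$ solves \eqref{eq:p}. \qed

\subsection*{Proof of Proposition \ref{p2}}

Increasing $\lb$ raises the left side of \eqref{eq:p}, so it lowers $p$ and cannot lower $\cS^2$. As $\lb\to0^+$, $p$ increases to the solution of $\Phi(p)=\min(\psi_1,\psi_2)$, and $0\le\cS^2\le F_1^2+F_*^2+\tau^2$ throughout. \qed

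\subsection*{Proof of Proposition \ref{p3}}

Since $n$ may be shifted by one, it suffices to treat the risk $R_-$ of the predictor $\widehat f_-(x)=w(x)^TA_-W_-^Ty$, which omits the first observation. By \eqref{eq:SM}, $(By)_1=B_{11}(y_1-\widehat f_-(x_1))$. Exchangeability then gives
\begin{equation}\label{eq:loo}
\E R_-+\tau^2=\frac1n\,\E\sum_i\frac{(By)_i^2}{B_{ii}^2}.
\end{equation}
Let $H=B_{11}-m_{2,d}$. Applying (F3) to $H^2$ and to $H$,
\[
\E H^4\le8\,\E[H^2\|\nabla H\|^2]+4(\E\|\nabla H\|^2)^2\le\tfrac12\E H^4+36\,\E\|\nabla H\|^4 .
\]
So $(\E H^4)^{1/4}=O(d^{-2/5})$ by Lemma~\ref{l1}. As $1/B_{11}=1+q$ is tame and $m_2>0$, H\"older's inequality gives
\[
\E\max_i|B_{ii}^{-2}-m_{2,d}^{-2}|^3\le n\,\E|B_{11}^{-2}-m_{2,d}^{-2}|^3=O(d^{1-6/5})\to0 .
\]
Also $\|By\|^2/n\le\|y\|^2/n$, which is bounded in $L^2$. Therefore \eqref{eq:loo} equals $m_2^{-2}\,\E[y^TB^2y]/n+o(1)$.

As $\lambda$ varies, $B$ keeps its eigenvectors and has eigenvalues of the form $\lambda/(\lambda+b)$ with $b\ge0$. So $L_d(\lambda)=\E[y^TBy]/n$ is concave, and $\E[y^TB^2y]/n=L_d-\lambda L_d'$. By \eqref{eq:f2} and the $L^2$ bound, $L_d\to L=m_2\cS^2$ for every $\lambda>0$. When concave functions converge pointwise, their derivatives converge wherever the limit is differentiable.

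To differentiate $L$, use $p$ as the parameter, with $\lb=m_1m_2/p$. Put $\partial=p\,\frac{\mathrm d}{\mathrm dp}$ and $\Delta=p+c-c^2$. From \eqref{eq:cm}, $\partial c=c(1-c)$ and $\partial m_k=-\Delta/\psi_k$. Hence
\[
J:=-\partial\log\lambda=1+\frac{\Delta}{\psi_1m_1}+\frac{\Delta}{\psi_2m_2}>0,\qquad
\partial L=-\frac{\Delta}{\psi_2}\cS^2-m_2F_1^2c(1-c).
\]
So $L$ is differentiable in $\lambda$, with $\lambda L'=-\partial L/J$, and
\[
\E R_-+\tau^2\to\frac{L-\lambda L'}{m_2^2}=\frac{\big(1+\Delta/(\psi_1m_1)\big)\cS^2-F_1^2c(1-c)}{m_2J}.
\]
Multiplying numerator and denominator by $m_1$ and using $m_k+\Delta/\psi_k=1-c^2/\psi_k$ gives \eqref{eq:R}.

Now let one ratio tend to infinity while the other stays equal to $\psi$. Since $p\le\psi$, it converges to the unique nonnegative solution of $\lb p=1-\Phi(p)/\psi$; this holds also for $\lb=0$. As $p=c/(\zeta^2(1-c))$, that equation is \eqref{eq:c}. If $\psi_1\to\infty$, then $m_1\to1$ and \eqref{eq:R} tends to
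\[
\frac{F_1^2(1-c)^2+F_*^2+\tau^2}{1-c^2/\psi}.
\]
If $\psi_2\to\infty$, then $m_2\to1$ and \eqref{eq:R} tends to
\[
F_*^2+\tau^2+F_1^2(1-c)\,\frac{\psi(1-c)+cp}{\psi-c^2}.
\]
Each expression equals $\cR_\infty+\tau^2$ for the corresponding $V$. \qed

\subsection*{Proof of Proposition \ref{p4}}

In either regime, let $c$ solve \eqref{eq:c} and put
\[
\Gamma=F_1^2(1-c)(\psi-c)-Vc=\frac{c}{\zeta^2}\big(F_1^2(1+\lb\psi)-V\zeta^2\big).
\]
By \eqref{eq:cm}, $\lim\cS^2-\tau^2=F_*^2+F_1^2(1-c)$. Subtracting \eqref{eq:Rinf} from this, and differentiating \eqref{eq:Rinf}, we get
\[
\lim\cS^2-\tau^2-\cR_\infty=\frac{c\,\Gamma}{\psi-c^2},\qquad
\frac{\mathrm d\cR_\infty}{\mathrm dc}=-\frac{2\psi\,\Gamma}{(\psi-c^2)^2}.
\]
By \eqref{eq:c}, $\psi>c^2$ and $\mathrm dc/\mathrm d\lb<0$. So the gap and $\cR_\infty'(\lb)$ both have the sign of $1+\lb\psi-V\zeta^2/F_1^2$.

In the wide regime this quantity is $1+\lb\psi_2-\zeta^2/\rho$. If $\rho<\zeta^2$, it passes from negative to positive at $\lambda^{opt}$. If $\rho>\zeta^2$, it is positive for all $\lb\ge0$. In the large sample regime it is $\lb\psi_1$, which vanishes at $\lb=0$ and is positive afterwards. \qed

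\end{document}
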